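\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\allowdisplaybreaks[2]
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\Gap}{\mathcal G}
\newcommand{\trans}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ri}{ri}

\title{Accelerated primal-dual interior-point dynamics and algorithms for convex programs with smooth black-box constraints}
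\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem $\min_x\max_{y\in Y}F(x)+\ip{f(x)}{y}$, where $F$ and the $m$ components of $f$ are convex, have globally Lipschitz gradients, and are accessed only through values and gradients. The compact convex set $Y\subseteq\R^m_+$ carries a $\nu$-self-concordant barrier. Convex programs with $m$ nonlinear constraints and a known multiplier bound have this form with $\nu=m+1$. When the subproblems of an accelerated method are solved by an interior-point method, the usual bound on the number of linear systems is the product of the two iteration counts. We replace this product by a sum, with no self-concordance assumption on the constraint functions. We first construct an inertial primal-dual dynamical system in which the multipliers act on stored affine minorants of the constraints, and then discretize it. Let $\bar L$ be the smoothness constant of $F$ plus $\log(2m)$ times the largest multiplier-weighted sum of the smoothness constants of the $f_i$. Given the problem constants and an approximate analytic center of $Y$, the algorithm reaches accuracy $\eps$ with $K$ Jacobian evaluations and $K+\cO(\sqrt\nu\log(1/\eps))$ linear systems in total. Here $K=\cO(\sqrt{\bar L/\mu}\log(1/\eps))$ if $F$ is $\mu$-strongly convex, and $K=\cO(1+\sqrt{\bar LR^2/\eps})$ if a solution lies within a known distance $R$ of the starting point.
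\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the saddle point problem with nonlinear coupling
\begin{equation}\label{eq:main}
 \min_{x\in\R^n}\max_{y\in Y}\cL(x,y)=F(x)+\ip{f(x)}{y},
\end{equation}
where $f=(f_1,\dots,f_m)$, the functions $F,f_1,\dots,f_m$ are convex with Lipschitz gradients, and $Y\subseteq\R^m_+$ is compact and convex. The functions are black boxes that return values and gradients. The set $Y$ is described by a $\nu$-self-concordant barrier. The main example is the convex program
\begin{equation}\label{eq:nlp}
 \min_{x\in\R^n}F(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i=1,\dots,m,
\end{equation}
for which $Y$ is a truncated orthant and $\nu=m+1$. The unit simplex gives the finite minimax problem
\begin{equation}\label{eq:minimax}
 \min_{x\in\R^n}F(x)+\max_{1\le i\le m}f_i(x).
\end{equation}

Two extreme cases of \eqref{eq:nlp} are classical. Without constraints, Nesterov's method needs $\cO(\sqrt\kappa\log(1/\eps))$ gradients for a strongly convex objective with condition number $\kappa$ \cite{NesterovBook}. With linear data, Renegar's method needs $\cO(\sqrt m\log(1/\eps))$ linear systems \cite{Renegar}. We show that the general problem can be solved at the sum of these two costs, up to a factor $\sqrt{\log(2m)}$ in the first term, once $\kappa$ includes the curvature of the constraints.

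\subsection{Accelerated methods for saddle point and constrained problems}

Our starting point is the work of Zhang, Xiao and He \cite{ZXH} on bilinear coupling. They join a strongly convex Nesterov equation for the primal variable to a dual equation with a geometrically growing scale. This retains Nesterov's linear rate without dual strong convexity. Each of their iterations minimizes the dual potential plus a quadratic that contains $AA^\trans$, where $A$ is the coupling matrix. For linear inequality constraints, this is a full quadratic program. Something beyond matrix-vector products is needed, since deterministic first-order methods cannot improve on the rate $1/k^2$ for this class in high dimension \cite{OuyangXu}.

Accelerated methods for nonlinear coupling have similar subproblems. Nesterov's method for minimax problems \cite[Section~2.3]{NesterovBook}, the accelerated prox-linear method \cite{DP}, and the constrained gradient method of Zhang and Lan \cite{ZhangLan} all solve a problem with linearized $f_i$ at each iteration. Lezane, Langer and Koolen \cite{LLK} recently accounted for the cost of these subproblems. When $Y$ is the simplex, they obtain the rate $\cO(1/K^2)$ after $K$ Jacobian evaluations and run a path-following method inside each iteration. Their bound on the number of Newton steps therefore grows like $K\sqrt m$, up to logarithms. With a weaker oracle that does not return Jacobians, Fomin and Gasnikov \cite{FG} combine cutting planes with acceleration and need $\cO((m+\sqrt{m\kappa})\log(1/\eps))$ calls, apart from initialization.

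\subsection{Interior-point methods for nonlinear constraints}

Path following extends to nonlinear constraints under self-concordance or related conditions on the variation of their Hessians \cite{NN,Jarre}. Functions that only have Lipschitz gradients need not satisfy these conditions, and need not be twice differentiable. Outside the self-concordant setting, Hinder and Ye \cite{HinderYe} gave iteration bounds for a log-barrier method that are polynomial in the inverse accuracy. For convex problems, the adaptive method of Hamad and Hinder \cite{HH} takes on the order of $\eps^{-2/3}$ regularized Newton steps. Both methods use second derivatives.

Barriers have also been combined with general objectives. Proximal path following \cite{TKC} solves a proximal subproblem in the barrier metric at each step. Gatmiry and Mhammedi \cite{GM} carry Newton iterates across the rounds of an online method and invert the Hessian only occasionally. In both works the barrier describes a fixed set.

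This leads to the following question. Can one interior-point trajectory serve all iterations of an accelerated method when the constraints themselves are black boxes? There is a specific obstacle. In the coupling of \cite{ZXH}, the primal variable is driven by an extrapolated multiplier. If the dual trajectory moves at the speed of a central path, the extrapolated multiplier may lie far outside $Y$ and have negative entries. This is harmless for affine constraints. For a nonlinear convex constraint, however, a negative weight reverses the gradient inequality on which the energy estimate rests.

We overcome this obstacle by storing one affine minorant of each $f_i$. The signed multipliers act only on the stored minorants. New linearizations enter with separate, nonnegative weights, and they are mixed into the stored minorants at a rate that keeps the accumulated model a valid lower bound.

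\subsection{Main contributions}

Let $L_F$ and $L_i$ be Lipschitz constants of $\nabla F$ and $\nabla f_i$, and let
\[
 L_Y\ge\max_{y\in Y}\sum_{i=1}^mL_iy_i,\qquad \bar L=L_F+L_Y\log(2m).
\]
The constants appearing below are inputs of the method, and $\Delta$ is an explicit bound on the initial gap. We take $\eps\le\Delta/2$.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{A dynamical system with a short dual trajectory.} For $\mu$-strongly convex $F$, we construct an inertial system for \eqref{eq:main} that starts at the analytic center of $Y$ and has a unique global solution. Its duality gap is at most $\Delta(2+\sqrt\mu t)e^{-\sqrt\mu t}$. The length of its dual trajectory in the barrier metric is at most $\sqrt\nu(2+\sqrt\mu t)$, independently of the curvature of $f$ (Theorem~\ref{thm:cconv}).

\item \textbf{An algorithm with additive complexity.} Starting from an approximate analytic center, Algorithm~\ref{alg:main} reaches accuracy $\eps$ with $K$ Jacobian evaluations and
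\[
 K+\cO\big(\sqrt\nu\log(\Delta/\eps)\big)
\]
Newton steps in total. Each Newton step solves one positive definite linear system with two right-hand sides. We have
\[
 K=\cO\Big(\sqrt{\bar L/\mu}\,\log(\Delta/\eps)\Big)
 \qquad\text{or}\qquad
 K=\cO\Big(1+\sqrt{\bar LR^2/\eps}\Big),
\]
according as $F$ is $\mu$-strongly convex, or $F$ is convex and a solution lies within distance $R$ of the starting point (Theorems~\ref{thm:sc} and~\ref{thm:cvx}). The size of the Jacobian enters only through $\log\Delta$.

\item \textbf{Smooth convex programs.} For \eqref{eq:nlp} with a known multiplier bound, and for \eqref{eq:minimax}, the number of linear systems is $K+\cO(\sqrt m\log(\Delta/\eps))$ (Corollaries~\ref{cor:nlp} and~\ref{cor:minimax}). In the convex case the dependence on the accuracy is $\eps^{-1/2}$, and no second derivatives of the data are used.
\end{enumerate}

Several ingredients have earlier sources. The extrapolated multiplier and the geometric scale follow \cite{ZXH}. The dual equation is a Hessian Riemannian flow \cite{ABB}, related to dual averaging with a barrier \cite{NesterovBarrier}. The link between barrier length and short Newton steps is developed in \cite{NT}. Averaging old linearizations is the aggregation device of bundle methods \cite{Kiwiel}. Placing a weighted linearization error in the objective goes back to Robinson \cite{Robinson}. The primal step has the form used in \cite{AT}, and replacing $\norm\cdot_\infty$ by $\norm\cdot_p$ with $p\approx\log m$ is standard \cite{NY}. The main new elements are the multiplier-dependent update of the stored minorants and the rule that selects its weights.

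\subsection{Organization of the paper}

Section~\ref{sec:cont} treats the dynamical system, where the role of the stored minorants is easiest to see. Section~\ref{sec:disc} presents the algorithm and proves the complexity bounds. Section~\ref{sec:app} specializes them to \eqref{eq:nlp} and \eqref{eq:minimax}. Section~\ref{sec:concl} lists the questions that remain open.

\section{Continuous-Time Dynamical System}\label{sec:cont}

This section fixes the notation, introduces the dynamical system, and bounds its gap and the length of its dual trajectory.

\subsection{Preliminaries and the dynamical system}

\begin{assumption}\label{ass}
The function $F:\R^n\to\R$ has an $L_F$-Lipschitz gradient and is $\mu$-strongly convex with $\mu\ge0$. Each $f_i:\R^n\to\R$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$. The set $Y\subseteq\R^m_+$ is compact and convex, is not a singleton, and contains a vector with positive entries. It satisfies $\sum_iL_iy_i\le L_Y$ for all $y\in Y$. The function $\phi$ is a $\nu$-self-concordant barrier on the relative interior $\ri Y$, with $\nu\ge1$.
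\end{assumption}

For an affine $f_i$, the constant $L_i$ may be taken arbitrarily small. Replacing $f_i$ by $f_i/L_i$ and $y_i$ by $L_iy_i$ changes neither $\cL$ nor $\nu$. In Sections~\ref{sec:cont} and~\ref{sec:disc} we therefore assume
\begin{equation}\label{eq:normal}
 L_i=1\quad\forall i,\qquad \norm y_1\le L_Y\quad\forall y\in Y.
\end{equation}
Unmarked norms are Euclidean, vector inequalities are componentwise, and $\one$ is the vector of ones. Every $y\in\ri Y$ satisfies $y>0$.

Let $V$ be the linear space parallel to the affine hull of $Y$, and let $\Pi$ be the orthogonal projector onto $V$. Derivatives of $\phi$ are taken in $V$, on which $\nabla^2\phi(y)$ is positive definite. For $d,s\in V$, put
\[
 \norm d_y=\ip{\nabla^2\phi(y)d}{d}^{1/2},\qquad
 \norm s_y^*=\ip{\nabla^2\phi(y)^{-1}s}{s}^{1/2}.
\]
We use three standard facts \cite[Theorems~4.1.5, 4.1.6, 4.2.4 and 4.2.7]{NesterovBook}. First, for $y\in\ri Y$ and $z\in Y$,
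\begin{equation}\label{eq:B1}
 \norm{\nabla\phi(y)}_y^*\le\sqrt\nu,\qquad \ip{\nabla\phi(y)}{z-y}\le\nu .
\end{equation}
Second, if $y^+-y\in V$ and $r=\norm{y^+-y}_y<1$, then $y^+\in\ri Y$ and
\[
 (1-r)^2\nabla^2\phi(y)\preceq\nabla^2\phi(y^+)\preceq(1-r)^{-2}\nabla^2\phi(y).
\]
This comparison, and its integral along the segment, give
\begin{equation}\label{eq:B2}
 \norm\cdot_{y^+}^*\le\frac{\norm\cdot_y^*}{1-r},\qquad
 \norm{\nabla\phi(y^+)-\nabla\phi(y)-\nabla^2\phi(y)(y^+-y)}_y^*\le\frac{r^2}{1-r}.
\end{equation}
Third, if $s\in V$ and $\norm{\nabla\phi(y)-s}_y^*\le1/16$, then
\begin{equation}\label{eq:B3}
 \ip s{z-y}\le\nu+\frac{\sqrt\nu+1/16}{15}\le2\nu\qquad\forall z\in Y.
\end{equation}

Define the primal function and the duality gap by
\[
 P(x)=\max_{z\in Y}\cL(x,z),\qquad \Gap(x,y)=P(x)-\inf_{u\in\R^n}\cL(u,y).
\]
If $\mu>0$, then $P$ has a unique minimizer $x^*$, and
\begin{equation}\label{eq:gapdist}
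 \Gap(x,y)\ge P(x)-P(x^*)\ge\frac\mu2\norm{x-x^*}^2\qquad\forall x\in\R^n,\ y\in Y.
\end{equation}
Let $f'(x)$ be the Jacobian of $f$, and write
\[
 \ell_x(u)=f(x)+f'(x)(u-x).
\]
By convexity, $\ell_x\le f$ on $\R^n$. For a starting pair $(x_0,y_0)$, set
\[
 g_0=\nabla F(x_0)+f'(x_0)^\trans y_0,\qquad \Delta_0=\max_{z\in Y}\ip{f(x_0)}{z-y_0}.
\]
Only an upper bound on $\Delta_0$ will be needed, for instance $2L_Y\norm{f(x_0)}_\infty$. The $\mu$-strong convexity of $F$ gives, for all $u\in\R^n$ and $z\in Y$,
\begin{equation}\label{eq:init}
 \cL(x_0,z)-F(u)-\ip{y_0}{\ell_{x_0}(u)}\le\Delta_0-\ip{g_0}{u-x_0}-\frac\mu2\norm{u-x_0}^2.
\end{equation}
When $\mu>0$, we choose $\Delta>0$, $\beta_0$ and $v_0$ such that
\begin{equation}\label{eq:scinit}
 \Delta\ge\Delta_0+\frac{\norm{g_0}^2}{2\mu},\qquad \beta_0=\frac\nu\Delta,\qquad v_0=x_0-\frac{g_0}\mu .
\end{equation}
Completing the square shows that the right-hand side of \eqref{eq:init} is then at most $\Delta-\frac\mu2\norm{v_0-u}^2$.

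We now state the dynamical system for $\mu>0$. Besides $x(t)$ and $y(t)$, its state contains an affine map $M_t:\R^n\to\R^m$ with matrix $A(t)$, which we call the stored model. Fix $c\in\R^m$ with $c\ge z$ for all $z\in Y$, and put
\[
 \beta(t)=\beta_0e^{\sqrt\mu t},\qquad v=x+\frac{\dot x}{\sqrt\mu},\qquad \lambda=y+\frac{\dot y}{\sqrt\mu}.
\]
The system is
\begin{equation}\label{eq:ode}
 \left\{
 \begin{aligned}
 &\ddot x+2\sqrt\mu\,\dot x+\nabla F(x)+A(t)^\trans\lambda+\big(f'(x)-A(t)\big)^\trans c=0,\\
 &\nabla^2\phi(y)\,\dot y=\sqrt\mu\,\beta(t)\,\Pi M_t(v),\\
 &y_i\,\dot M_{t,i}=\sqrt\mu\,c_i\,(\ell_{x,i}-M_{t,i}),\qquad i=1,\dots,m,
 \end{aligned}
 \right.
\end{equation}
with $x(0)=x_0$, $v(0)=v_0$, $y(0)=y_0$ and $M_0=\ell_{x_0}$. If $f$ is affine, then $M_t=f$, and the first equation is the primal equation of \cite{ZXH}.

The first equation is driven by the gradient of the affine function
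\[
 \psi_t(u)=\ip\lambda{M_t(u)}+\ip c{\ell_x(u)-M_t(u)}.
\]
Its weights $\lambda-c$ on the stored model can have either sign. The third equation is chosen so that
\begin{equation}\label{eq:ctotal}
 \frac d{dt}\big[\beta\ip y{M_t(u)}\big]=\sqrt\mu\,\beta\,\psi_t(u)\qquad\forall u\in\R^n.
\end{equation}
Thus the signed contributions accumulate to a model with the positive weights $\beta y$.

\subsection{Energy estimates and global existence}

Define $\rho(t)\in\R^m$ by
\[
 \frac d{dt}(\beta\rho)=\sqrt\mu\,\beta\,\big(\ell_x(v)-M_t(v)\big),\qquad\rho(0)=0.
\]
For $u\in\R^n$ and $z\in Y$, the energy is
\[
 \cE_{u,z}(t)=\beta\Big[\cL(x,z)-F(u)-\ip y{M_t(u)}+\frac\mu2\norm{v-u}^2+\ip{c-z}\rho\Big].
\]
Let $S(t)$ denote the integral of $\norm{\dot y}_y$ over $[0,t]$. This is the length of the dual trajectory in the barrier metric.

\begin{theorem}\label{thm:cE}
Let Assumption~\ref{ass} hold with $\mu>0$. Suppose that $\nabla\phi(y_0)=0$ and that \eqref{eq:scinit} holds. Then \eqref{eq:ode} has a unique solution on $[0,\infty)$ with $y(t)\in\ri Y$. For all $t\ge0$, $u\in\R^n$ and $z\in Y$,
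\begin{equation}\label{eq:cE}
 \beta\Big[\cL(x,z)-\cL(u,y)+\frac\mu2\norm{v-u}^2\Big]\le\cE_{u,z}(t)\le\nu(2+\sqrt\mu t)-\sqrt\nu\,S(t).
\end{equation}
\end{theorem}

\begin{proof}
Solving the second equation for $\dot y$ turns \eqref{eq:ode} into a first-order system in $(x,v,y,M)$. Its vector field is locally Lipschitz for $y\in\ri Y$, so there is a unique maximal solution. We first prove \eqref{eq:cE} on its interval of existence.

By variation of constants, $M_{t,i}$ is a weighted average of linearizations of $f_i$ along the trajectory. Hence $M_t\le f$, and $b:=f(x)-M_t(x)\ge0$. The third equation gives $\dot M_{t,i}(x)=\sqrt\mu\,c_ib_i/y_i\ge0$. Therefore
\[
 \frac d{dt}(\beta b)=\sqrt\mu\,\beta\big(\ell_x(v)-M_t(v)\big)-\beta\dot M_t(x)\le\frac d{dt}(\beta\rho).
\]
Since $b(0)=0$, we get $\rho\ge b\ge0$. Together with $c\ge z$, $y\ge0$ and $M_t\le f$, this proves the first inequality in \eqref{eq:cE}.

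The primal equation reads $\sqrt\mu\,\dot v=-\mu(v-x)-\nabla F(x)-\nabla\psi_t$, where $\dot x=\sqrt\mu(v-x)$. Consequently,
\begin{align*}
 &\frac1{\sqrt\mu\,\beta}\frac d{dt}\Big[\beta\Big(F(x)-F(u)+\frac\mu2\norm{v-u}^2\Big)\Big]\\
 &\quad=F(x)-F(u)-\ip{\nabla F(x)}{x-u}+\frac\mu2\norm{x-u}^2-\frac\mu2\norm{v-x}^2+\psi_t(u)-\psi_t(v)\\
 &\quad\le\psi_t(u)-\psi_t(v),
\end{align*}
by strong convexity. Also, $\frac d{dt}(\beta f(x))=\sqrt\mu\,\beta\,\ell_x(v)$. Combining these relations with \eqref{eq:ctotal} and the definition of $\rho$, all terms containing $c$ or $\ell_x$ cancel, and
\[
 \dot\cE_{u,z}\le\sqrt\mu\,\beta\ip{z-\lambda}{M_t(v)}.
\]
Since $z-\lambda\in V$, the dual equation and \eqref{eq:B1} give
\begin{align*}
 \dot\cE_{u,z}&\le\ip{\nabla^2\phi(y)\dot y}{z-y}-\frac{\norm{\dot y}_y^2}{\sqrt\mu}
 =\frac d{dt}\ip{\nabla\phi(y)}{z-y}+\ip{\nabla\phi(y)}{\dot y}-\frac{\norm{\dot y}_y^2}{\sqrt\mu}\\
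 &\le\frac d{dt}\ip{\nabla\phi(y)}{z-y}+\nu\sqrt\mu-\sqrt\nu\norm{\dot y}_y .
\end{align*}
The last step uses $2\sqrt\nu\norm{\dot y}_y\le\nu\sqrt\mu+\norm{\dot y}_y^2/\sqrt\mu$. By \eqref{eq:init} and \eqref{eq:scinit}, $\cE_{u,z}(0)\le\beta_0\Delta=\nu$. Integrating and applying \eqref{eq:B1} proves the second inequality in \eqref{eq:cE}.

Finally, at each time take $u=x^*$ and a maximizer $z$ of $\cL(x,\cdot)$. Then $\cL(x,z)-\cL(x^*,y)\ge0$, so \eqref{eq:cE} bounds $v$ and $S$ on bounded time intervals. The equation $\dot x=\sqrt\mu(v-x)$ bounds $x$, and hence the average $M_t$. Moreover, $\phi(y(t))\le\phi(y_0)+\sqrt\nu S(t)$, so $y$ stays in a compact subset of $\ri Y$. The maximal solution is therefore global.
\end{proof}

\subsection{Convergence analysis}

The same inequality controls both the gap and the length.

\begin{theorem}\label{thm:cconv}
Under the assumptions of Theorem~\ref{thm:cE}, the following hold for all $t\ge0$.
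\begin{enumerate}
\item[(i)] $\displaystyle\frac\mu2\norm{x(t)-x^*}^2\le\Gap(x(t),y(t))\le\Delta(2+\sqrt\mu t)e^{-\sqrt\mu t}$.
\item[(ii)] $S(t)\le\sqrt\nu\,(2+\sqrt\mu t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Drop the squared norm in \eqref{eq:cE} and take the supremum over $u$ and $z$. This gives
\[
 \beta(t)\Gap(x(t),y(t))+\sqrt\nu S(t)\le\nu(2+\sqrt\mu t).
\]
Both terms on the left are nonnegative, and \eqref{eq:gapdist} completes the proof.
\end{proof}

\begin{remark}
For $\eps\le\Delta/2$, the dual trajectory has length $\cO(\sqrt\nu\log(\Delta/\eps))$ when the bound in (i) reaches $\eps$. This is the standard length bound for the central path of a linear objective.
\end{remark}

\section{Accelerated primal-dual interior-point algorithm}\label{sec:disc}

We now discretize \eqref{eq:ode} with explicit steps for $F$ and $f$ and short Newton steps for $\phi$. The case $\mu=0$ is allowed throughout this section.

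\subsection{Discretization and the algorithm}

A constant vector $c$ is not adequate in discrete time. An explicit step on $\ip c{f}$ involves the smoothness constant $\norm c_1$. For a simplex, a vector that dominates $Y$ has $\norm c_1$ of order $mL_Y$, which would bring back the factor $\sqrt m$ in the iteration count. We instead derive $c$ from the gradient of the norm
\begin{equation}\label{eq:Psi}
 \Psi(w)=4L_Y\norm w_p,\qquad p=\max\{2,\lceil\log m\rceil\},
\end{equation}
evaluated at a prediction of the model error. Logarithms are natural, so $m^{1/p}\le e$.

\paragraph{The weight rule.}
The inputs are four vectors $b,\bar b\ge0$ and $\delta,\bar c>0$ in $\R^m$. In the algorithm, $b$ and $\bar b$ measure the model error at the current and at the predicted point. The vector $\delta$ records past changes of the model. The number $\bar c_i$ is the weight at which the $i$th stored minorant is replaced completely.

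Let $I=\{i:\bar b_i>b_i/2\}$. For $U>0$, define
\begin{equation}\label{eq:w}
 w_i(U)=
 \begin{cases}
 \text{the point of }[\delta_i+\tfrac14b_i,\ \delta_i+\bar b_i]\text{ nearest to }U\big(\tfrac{\bar c_i}{4L_Y}\big)^{1/(p-1)},&i\in I,\\[2pt]
 \delta_i+b_i,&i\notin I.
 \end{cases}
\end{equation}
Choose $U$ with $\norm{w(U)}_p=U$, and put $w=w(U)$. Such a $U$ exists because $\norm{w(U)}_p$ is continuous and lies between two positive constants. The equation $\norm{w(U)}_p^p=U^p$ is piecewise affine in $U^p$ with at most $2m$ breakpoints, so it can be solved exactly by sorting. The output is the vector $c$ given by
\begin{equation}\label{eq:c}
 \hat c_i=\nabla_i\Psi(w)=4L_Y\Big(\frac{w_i}U\Big)^{p-1},\qquad
 c_i=\begin{cases}\min\{\hat c_i,\bar c_i\},&i\in I,\\0,&i\notin I.\end{cases}
\end{equation}

\paragraph{The Newton step.}
The dual state is a triple $(y,s,t)$ with $y\in\ri Y$, $s\in V$ and a scale $t>0$. It is called centered if
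\[
 \eta:=\nabla\phi(y)-s\qquad\text{satisfies}\qquad\norm\eta_y^*\le\frac1{16}.
\]
Let $B:\R^m\to\R^m$ be affine with a symmetric positive semidefinite matrix $Q$, and let $\bar t>t$ be a target scale. From a centered state, find $d\in V$ such that
\begin{equation}\label{eq:newton}
 \nabla^2\phi(y)d+8\norm d_y\,\eta+t\,\Pi B(y+d)=0.
\end{equation}
Then, with the convention $1/0=\infty$, set
\begin{equation}\label{eq:step}
 \begin{gathered}
 \theta=\min\Big\{\frac19,\ \frac1{8\norm d_y},\ 1-\frac t{\bar t}\Big\},\qquad t^+=\frac t{1-\theta},\\
 y^+=y+\theta d,\qquad s^+=s-(t^+-t)\,\Pi B(y+d).
 \end{gathered}
\end{equation}

Equation \eqref{eq:newton} costs one linear system. Indeed, let $W=\nabla^2\phi(y)+t\,\Pi Q$, a positive definite operator on $V$, and solve
\[
 Wd_0=-t\,\Pi B(y),\qquad Wd_1=8\eta .
\]
Since $\norm{d_1}_y^2\le\ip{Wd_1}{d_1}\le\frac12\norm{d_1}_y$, we have $\norm{d_1}_y\le\frac12$. The contraction $\omega\mapsto\norm{d_0-\omega d_1}_y$ thus has a unique fixed point $\omega\ge0$, which is found from a quadratic equation. The solution of \eqref{eq:newton} is $d=d_0-\omega d_1$.

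Algorithm~\ref{alg:main} combines the two procedures. In it, $A_k$ denotes the matrix of the affine map $M_k$.

\begin{algorithm}[htbp]
\caption{Accelerated primal-dual interior-point algorithm for problem \eqref{eq:main}.}
\label{alg:main}

\textbf{Initialization:}
Choose $x_0,v_0\in\R^n$, a point $y_0\in\ri Y$ with $\norm{\nabla\phi(y_0)}_{y_0}^*\le1/16$, numbers $\beta_0,\gamma_0>0$, and $L\ge L_F+40pL_Y$. Set $M_0=\ell_{x_0}$ and $s_0=0$. Let $\delta_0$ be the positive multiple of $\one$ with $\beta_0\Psi(\delta_0)=\nu$.

\textbf{For $k=0,1,\ldots$:}
\begin{enumerate}
\item Let $a_k>0$ solve $La_k^2=\gamma_k(\beta_k+a_k)$, and set
\[
 \beta_{k+1}=\beta_k+a_k,\quad\gamma_{k+1}=\gamma_k+\mu a_k,\quad\tau_k=\frac{a_k}{\beta_{k+1}},\quad\bar x_k=(1-\tau_k)x_k+\tau_kv_k.
\]

\item Obtain $c_k$ from the weight rule \eqref{eq:w}--\eqref{eq:c} with the inputs
\[
 b=(1-\tau_k)(f-M_k)(x_k),\quad\bar b=(f-M_k)(\bar x_k),\quad\delta=(1-\tau_k)\delta_k,\quad\bar c=\frac{\beta_k}{a_k}y_k.
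\]
Put $h_k=\ell_{\bar x_k}-M_k$ and $\vartheta_i=c_{k,i}/\bar c_i$, and update
\[
 M_{k+1,i}=M_{k,i}+\vartheta_ih_{k,i},\qquad\delta_{k+1,i}=\delta_i+\tfrac14\vartheta_ib_i.
\]

\item Define
\begin{gather*}
 \hat v_k=\frac{\gamma_kv_k+a_k\big(\mu\bar x_k-\nabla F(\bar x_k)-(f'(\bar x_k)-A_k)^\trans c_k\big)}{\gamma_{k+1}},\\
 B_k(\lambda)=\frac{a_k}{\gamma_{k+1}}A_{k+1}A_{k+1}^\trans\lambda-M_{k+1}(\hat v_k).
\end{gather*}
Starting from $(y_k,s_k,\beta_k)$, repeat the Newton step \eqref{eq:newton}--\eqref{eq:step} with $B=B_k$ and $\bar t=\beta_{k+1}$ until $t=\beta_{k+1}$. Call the final state $(y_{k+1},s_{k+1},\beta_{k+1})$.

\item Update the primal variables:
\begin{gather*}
 \lambda_k=y_k+\frac{y_{k+1}-y_k}{\tau_k},\qquad v_{k+1}=\hat v_k-\frac{a_k}{\gamma_{k+1}}A_{k+1}^\trans\lambda_k,\\
 x_{k+1}=(1-\tau_k)x_k+\tau_kv_{k+1}.
\end{gather*}
\end{enumerate}

\textbf{Output:} The pairs $(x_k,y_k)$.
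\end{algorithm}

An iteration evaluates $\nabla F$ and $f'$ once and $f$ twice. Apart from its Newton steps, it takes $\cO(mn+m\log m)$ operations. We work in exact real arithmetic and count a root as one operation.

Since $0\le\vartheta_i\le1$, each $M_{k,i}$ is a convex combination of linearizations of $f_i$. Hence
\begin{equation}\label{eq:minorant}
 M_k\le f\ \text{ on }\R^n,\qquad\delta_k>0.
\end{equation}
Lemma~\ref{lem:newton} below shows that Step~3 terminates with $y_{k+1}\in\ri Y$. By induction, the inputs of the weight rule always have the required signs, and the algorithm is well defined.

\subsection{Energy estimates}

Consider all Newton steps made in iterations $0,\dots,k-1$. Let $N_k$ be their number and $S_k$ the sum of their lengths $\norm{y^+-y}_y$. Put $T_k=\log(\beta_k/\beta_0)$. The first lemma concerns the dual variable alone.

\begin{lemma}\label{lem:newton}
Let Assumption~\ref{ass} hold. All dual states of Algorithm~\ref{alg:main} are centered, and Step~3 always terminates. For every $k\ge0$ and $z\in Y$,
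\begin{gather}
 \sum_{j=0}^{k-1}a_j\ip{B_j(\lambda_j)}{\lambda_j-z}\le2\nu(1+T_k)-\frac{\sqrt\nu}2S_k,\label{eq:regret}\\
 N_k\le k+8S_k+9T_k.\label{eq:count}
\end{gather}
\end{lemma}

\begin{proof}
The initial state is centered. Consider one step from a centered state, and write
\[
 H=\nabla^2\phi(y),\qquad r=\theta\norm d_y\le\frac18,\qquad g=\theta Hd+8r\eta .
\]
Then $y^+\in\ri Y$. By \eqref{eq:newton}, \eqref{eq:step} and $\norm\eta_y^*\le1/16$,
\begin{equation}\label{eq:ds}
 s^+-s=\frac g{1-\theta},\qquad\norm g_y^*\le\frac32r,\qquad\ip g{\theta d}\ge\frac{r^2}2 .
\end{equation}
The new centering error is
\[
 \eta^+=\big[\nabla\phi(y^+)-\nabla\phi(y)-\theta Hd\big]+(1-8r)\eta-\frac\theta{1-\theta}g.
\]
Using \eqref{eq:B2} and $\theta/(1-\theta)\le1/8$, we find
\[
 \norm{\eta^+}_y^*\le\frac r7+\frac{1-8r}{16}+\frac{3r}{16}\le\frac{1-r}{16}.
\]
By \eqref{eq:B2} again, the new state is centered.

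Next, \eqref{eq:B1} and \eqref{eq:ds} give
\[
 \norm{s^+}_y^*\le\sqrt\nu+\frac1{16}+\frac98\cdot\frac3{16}\le\frac32\sqrt\nu .
\]
For $z\in Y$ we have $y+d-z\in V$, and so
\begin{align}
 (t^+-t)\ip{B(y+d)}{y+d-z}&=\ip{s^+-s}{z-y-d}\notag\\
 &=\ip{s^+}{z-y^+}-\ip s{z-y}+\ip{s^+}{\theta d}-\ip{s^+-s}d\notag\\
 &\le\ip{s^+}{z-y^+}-\ip s{z-y}+\frac32\sqrt\nu\,r-\frac{r^2}{2\theta}\notag\\
 &\le\ip{s^+}{z-y^+}-\ip s{z-y}+2\nu\theta-\frac{\sqrt\nu}2r.\label{eq:onestep}
\end{align}
The last line uses $2\sqrt\nu\,r\le2\nu\theta+r^2/(2\theta)$. We also record two consequences of \eqref{eq:step}:
\begin{equation}\label{eq:avg}
 \theta\le\log\frac{t^+}t,\qquad t^+y^+-ty=(t^+-t)(y+d).
\end{equation}

To prove termination in iteration $k$, sum \eqref{eq:onestep} with $z=y_k$ over any initial segment of its Newton steps, ending in the state $(y,s,t)$. By monotonicity of $B_k$ and \eqref{eq:avg}, the left-hand side of the sum is at least $t\ip{B_k(y_k)}{y-y_k}$. This is bounded below, because $Y$ is compact and $t\le\beta_{k+1}$. By \eqref{eq:B3} and \eqref{eq:avg}, the sums of the numbers $r$ and $\theta$ over the segment are therefore bounded independently of the segment. Every step has $\theta=1/9$, or has $r=1/8$, or ends the iteration. Hence there are finitely many steps. The same classification gives \eqref{eq:count}.

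Finally, $a_j\lambda_j=\beta_{j+1}y_{j+1}-\beta_jy_j$. By \eqref{eq:avg}, $\lambda_j$ is thus the average of the points $y+d$ of iteration $j$, with weights $(t^+-t)/a_j$. The function $\lambda\mapsto\ip{B_j(\lambda)}{\lambda-z}$ is a convex quadratic. Summing \eqref{eq:onestep} over all steps and using Jensen's inequality, $s_0=0$ and \eqref{eq:B3} proves \eqref{eq:regret}.
\end{proof}

The next lemma is the source of the factor $\log m$. It shows that the $p$-norm of a vector of nonnegative quadratics has bounded curvature, however large their slopes are.

\begin{lemma}\label{lem:pnorm}
Let $w>0$, $\xi\in\R^m$ and $\sigma\ge0$ satisfy $\xi_i^2\le4\sigma w_i$ for all $i$. Then $\norm{\nabla\Psi(w)}_1\le4eL_Y$ and
\[
 \Psi(w+\xi+\sigma\one)\le\ip{\nabla\Psi(w)}{w+\xi}+4eL_Y(2p-1)\sigma .
\]
\end{lemma}

\begin{proof}
H\"older's inequality gives $\sum_i(w_i/\norm w_p)^{p-1}\le m^{1/p}\le e$, which is the first claim.

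Let $q_i(t)=w_i+t\xi_i+t^2\sigma$. These functions are nonnegative, and
\[
 q_i'(t)^2-4\sigma q_i(t)=\xi_i^2-4\sigma w_i\le0.
\]
By increasing $w$ slightly and passing to the limit, we may assume that they are positive. The function $n(t)=\norm{q(t)}_p$ then satisfies
\begin{align*}
 n''&=n^{1-p}\sum_i\big[(p-1)q_i^{p-2}(q_i')^2+2\sigma q_i^{p-1}\big]-(p-1)\frac{(n')^2}n\\
 &\le(4p-2)\sigma\sum_i\Big(\frac{q_i}n\Big)^{p-1}\le(4p-2)e\sigma .
\end{align*}
Taylor's formula on $[0,1]$ and the identity $\Psi(w)=\ip{\nabla\Psi(w)}w$ finish the proof.
\end{proof}

We now analyze the update of the stored model. Define the total model error
\[
 \rho_k=f(x_k)-M_k(x_k)+\delta_k>0.
\]

\begin{lemma}\label{lem:model}
Let Assumption~\ref{ass} hold. For every $k\ge0$,
\begin{equation}\label{eq:model}
 \beta_{k+1}\Psi(\rho_{k+1})\le\beta_k\Psi(\rho_k)+a_k\ip{c_k}{h_k(v_{k+1})}+20pL_Y\beta_{k+1}\norm{x_{k+1}-\bar x_k}^2
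\end{equation}
and
\begin{equation}\label{eq:drift}
 \beta_{k+1}\big(M_{k+1}(x_{k+1})-4\delta_{k+1}\big)\le\beta_k\big(M_k(x_k)-4\delta_k\big)+a_kM_{k+1}(v_{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
We use the notation $b,\bar b,\delta,\bar c,\vartheta,I,w,\hat c$ of iteration $k$, and write $c=c_k$, $h=h_k$ and $\tau=\tau_k$. Since $\ell_{\bar x_k}\le f$,
\begin{equation}\label{eq:hb}
 (1-\tau)h(x_k)\le b.
\end{equation}
As $\beta_k=(1-\tau)\beta_{k+1}$, it follows that
\[
 \beta_k\big(M_{k+1,i}(x_k)-M_{k,i}(x_k)\big)\le\beta_{k+1}\vartheta_ib_i=4(\beta_{k+1}\delta_{k+1,i}-\beta_k\delta_{k,i}).
\]
Since $M_{k+1}$ is affine, $\beta_{k+1}M_{k+1}(x_{k+1})=\beta_kM_{k+1}(x_k)+a_kM_{k+1}(v_{k+1})$. These two relations prove \eqref{eq:drift}.

For \eqref{eq:model}, put
\[
 \sigma=\frac12\norm{x_{k+1}-\bar x_k}^2,\qquad\zeta_i=\ip{\nabla h_i}{x_{k+1}-\bar x_k},
\]
so that $h(x_{k+1})=\bar b+\zeta$. By \eqref{eq:normal} and \eqref{eq:minorant}, $f_i-M_{k,i}$ is nonnegative on $\R^n$ and has a $1$-Lipschitz gradient. Its value and gradient at $\bar x_k$ are $\bar b_i$ and $\nabla h_i$. The descent lemma at $\bar x_k-\nabla h_i$ therefore gives $\norm{\nabla h_i}^2\le2\bar b_i$. Hence
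\begin{equation}\label{eq:zeta}
 \zeta_i^2\le4\sigma\bar b_i,\qquad|\zeta_i|\le\bar b_i+\sigma,\qquad|\zeta_i|\le\frac{\bar b_i}2+2\sigma .
\end{equation}
The descent lemma also gives $f(x_{k+1})\le\ell_{\bar x_k}(x_{k+1})+\sigma\one$. Since $\ell_{\bar x_k,i}-M_{k+1,i}=(1-\vartheta_i)h_i$, we obtain
\begin{equation}\label{eq:rho}
 \rho_{k+1,i}\le\delta_i+\frac{\vartheta_ib_i}4+(1-\vartheta_i)(\bar b_i+\zeta_i)+\sigma .
\end{equation}

We claim that there is $\xi\in\R^m$ such that, for every $i$,
\begin{gather}
 \xi_i^2\le4\sigma w_i,\qquad\rho_{k+1,i}\le w_i+\xi_i+3\sigma,\label{eq:claim1}\\
 \hat c_i(w_i+\xi_i-\delta_i-b_i)\le c_i\big(h_i(x_{k+1})-b_i\big)+2\sigma\hat c_i.\label{eq:claim2}
\end{gather}

Suppose first that $i\notin I$. Then $c_i=\vartheta_i=0$, $w_i=\delta_i+b_i$ and $2\bar b_i\le b_i$. Take $\xi_i=0$. By \eqref{eq:zeta} and \eqref{eq:rho},
\[
 \rho_{k+1,i}\le\delta_i+2\bar b_i+2\sigma\le w_i+2\sigma .
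\]
The left-hand side of \eqref{eq:claim2} vanishes, so the claim holds in this case.

Suppose now that $i\in I$. By \eqref{eq:w}, there is $\alpha_i\in[0,1]$ with
\[
 w_i=\delta_i+\frac{b_i}4+\alpha_i\Big(\bar b_i-\frac{b_i}4\Big).
\]
If $\alpha_i<1$, then $w_i\ge U(\bar c_i/(4L_Y))^{1/(p-1)}$, so $\hat c_i\ge\bar c_i$ and $\vartheta_i=1$. If $\alpha_i>0$, then the reverse inequality holds for $w_i$, so $\hat c_i\le\bar c_i$ and $c_i=\hat c_i$. In all cases,
\begin{equation}\label{eq:compl}
 1-\vartheta_i\le\alpha_i,\qquad\alpha_i\hat c_i\le c_i\le\hat c_i.
\end{equation}
Take $\xi_i=\alpha_i\zeta_i$. Then $\xi_i^2\le4\sigma\alpha_i\bar b_i\le4\sigma w_i$. Put $\chi_i=\bar b_i+\zeta_i-b_i/4$. By \eqref{eq:zeta} and $\bar b_i>b_i/2$,
\[
 \chi_i\ge-2\sigma,\qquad\text{and}\qquad w_i+\xi_i=\delta_i+\frac{b_i}4+\alpha_i\chi_i.
\]
From \eqref{eq:rho} and \eqref{eq:compl} we get
\[
 \rho_{k+1,i}\le\delta_i+\frac{b_i}4+(1-\vartheta_i)\chi_i+\sigma\le\delta_i+\frac{b_i}4+\alpha_i\chi_i+3\sigma,
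\]
which completes \eqref{eq:claim1}. Similarly,
\[
 \hat c_i\Big(\alpha_i\chi_i-\frac34b_i\Big)\le c_i\Big(\chi_i-\frac34b_i\Big)-(c_i-\alpha_i\hat c_i)\chi_i
 \le c_i\big(h_i(x_{k+1})-b_i\big)+2\sigma\hat c_i,
\]
which is \eqref{eq:claim2}. The claim is proved.

The norm $\Psi$ is monotone on $\R^m_+$, and $\Psi(\one)\le4eL_Y$. By \eqref{eq:claim1}, Lemma~\ref{lem:pnorm} and \eqref{eq:claim2},
\begin{align*}
 \Psi(\rho_{k+1})&\le\Psi(w+\xi+\sigma\one)+8eL_Y\sigma\le\ip{\hat c}{w+\xi}+4eL_Y(2p+1)\sigma\\
 &\le\ip{\hat c}{\delta+b}+\ip c{h(x_{k+1})-b}+4eL_Y(2p+3)\sigma .
\end{align*}
Since $\hat c$ is a gradient of the norm $\Psi$, we have $\ip{\hat c}{\delta+b}\le\Psi(\delta+b)=(1-\tau)\Psi(\rho_k)$. By \eqref{eq:hb},
\[
 h(x_{k+1})-b\le h(x_{k+1})-(1-\tau)h(x_k)=\tau h(v_{k+1}).
\]
Finally, $c\ge0$, and $4e(2p+3)\le14ep\le40p$ because $p\ge2$. Multiplying by $\beta_{k+1}$ proves \eqref{eq:model}.
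\end{proof}

For $u\in\R^n$ and $z\in Y$, the discrete energy is
\begin{equation}\label{eq:dE}
 \begin{split}
 \cE_k^{u,z}={}&\beta_k\Big[F(x_k)+\ip z{M_k(x_k)-4\delta_k}+\Psi(\rho_k)-F(u)-\ip{y_k}{M_k(u)}\Big]\\
 &+\frac{\gamma_k}2\norm{v_k-u}^2.
 \end{split}
\end{equation}

\begin{lemma}\label{lem:dE}
Let Assumption~\ref{ass} hold. For all $k\ge0$, $u\in\R^n$ and $z\in Y$,
\begin{equation}\label{eq:master}
 \beta_k\big[\cL(x_k,z)-\cL(u,y_k)\big]+\frac{\sqrt\nu}2S_k\le\cE_0^{u,z}+2\nu(1+T_k),
\end{equation}
and
\begin{equation}\label{eq:E0}
 \cE_0^{u,z}\le\nu+\beta_0\Big[\Delta_0-\ip{g_0}{u-x_0}-\frac\mu2\norm{u-x_0}^2\Big]+\frac{\gamma_0}2\norm{v_0-u}^2.
\end{equation}
\end{lemma}

\begin{proof}
Define the affine function
\[
 \psi_k(u)=\ip{\lambda_k}{M_{k+1}(u)}+\ip{c_k}{h_k(u)}.
\]
Since $a_k\lambda_k=\beta_{k+1}y_{k+1}-\beta_ky_k$ and $a_kc_{k,i}=\beta_ky_{k,i}\vartheta_i$, the analogue of \eqref{eq:ctotal} holds exactly:
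\begin{equation}\label{eq:dtotal}
 \beta_{k+1}\ip{y_{k+1}}{M_{k+1}(u)}-\beta_k\ip{y_k}{M_k(u)}=a_k\psi_k(u).
\end{equation}

Let $F_k(v)=F(\bar x_k)+\ip{\nabla F(\bar x_k)}{v-\bar x_k}$. By Steps~3 and~4, $v_{k+1}$ minimizes the $\gamma_{k+1}$-strongly convex function
\[
 v\mapsto a_k\Big[F_k(v)+\frac\mu2\norm{v-\bar x_k}^2+\psi_k(v)\Big]+\frac{\gamma_k}2\norm{v-v_k}^2.
\]
Comparing its values at $v_{k+1}$ and $u$, and using $F_k(u)+\frac\mu2\norm{u-\bar x_k}^2\le F(u)$, gives
\begin{multline*}
 a_k\big[F_k(v_{k+1})+\psi_k(v_{k+1})\big]+\frac{\gamma_k}2\norm{v_{k+1}-v_k}^2+\frac{\gamma_{k+1}}2\norm{v_{k+1}-u}^2\\
 \le a_k\big[F(u)+\psi_k(u)\big]+\frac{\gamma_k}2\norm{v_k-u}^2.
\end{multline*}
The descent lemma and $F_k(x_k)\le F(x_k)$ give
\[
 \beta_{k+1}F(x_{k+1})\le\beta_kF(x_k)+a_kF_k(v_{k+1})+\frac{L_F\beta_{k+1}}2\norm{x_{k+1}-\bar x_k}^2.
\]
Moreover, $x_{k+1}-\bar x_k=\tau_k(v_{k+1}-v_k)$, so Step~1 yields
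\[
 \gamma_k\norm{v_{k+1}-v_k}^2=L\beta_{k+1}\norm{x_{k+1}-\bar x_k}^2.
\]
Adding the two inequalities and using $L-L_F\ge40pL_Y$, we obtain
\begin{multline}\label{eq:primal}
 \beta_{k+1}\big(F(x_{k+1})-F(u)\big)+\frac{\gamma_{k+1}}2\norm{v_{k+1}-u}^2\le\beta_k\big(F(x_k)-F(u)\big)+\frac{\gamma_k}2\norm{v_k-u}^2\\
 +a_k\big(\psi_k(u)-\psi_k(v_{k+1})\big)-20pL_Y\beta_{k+1}\norm{x_{k+1}-\bar x_k}^2.
\end{multline}

Now add \eqref{eq:primal}, \eqref{eq:model} and the inner product of \eqref{eq:drift} with $z\ge0$, and subtract \eqref{eq:dtotal}. The terms containing $\psi_k(u)$, $c_k$ and $\norm{x_{k+1}-\bar x_k}^2$ cancel. Since $B_k(\lambda_k)=-M_{k+1}(v_{k+1})$, the result is
\[
 \cE_{k+1}^{u,z}-\cE_k^{u,z}\le a_k\ip{z-\lambda_k}{M_{k+1}(v_{k+1})}=a_k\ip{B_k(\lambda_k)}{\lambda_k-z}.
\]
No sign condition on $\lambda_k$ has been used. Summing and applying \eqref{eq:regret} gives
\[
 \cE_k^{u,z}+\frac{\sqrt\nu}2S_k\le\cE_0^{u,z}+2\nu(1+T_k).
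\]

It remains to bound the energy from below. By \eqref{eq:minorant},
\[
 f(x_k)\le M_k(x_k)-4\delta_k+4\rho_k,\qquad\ip{y_k}{M_k(u)}\le\ip{y_k}{f(u)}.
\]
By \eqref{eq:normal}, $4\ip z{\rho_k}\le4L_Y\norm{\rho_k}_\infty\le\Psi(\rho_k)$. Hence $\cE_k^{u,z}\ge\beta_k[\cL(x_k,z)-\cL(u,y_k)]$, and \eqref{eq:master} follows. Finally, \eqref{eq:E0} follows from \eqref{eq:init}, because $M_0=\ell_{x_0}$, $\rho_0=\delta_0>0$ and $\beta_0\Psi(\delta_0)=\nu$.
\end{proof}

\subsection{Convergence analysis}

Inequality \eqref{eq:master} bounds the gap and the total length of the Newton steps together. We start with the strongly convex case.

\begin{theorem}\label{thm:sc}
Let Assumption~\ref{ass} hold with $\mu>0$. Run Algorithm~\ref{alg:main} with $L=L_F+40pL_Y$, with $\beta_0$ and $v_0$ as in \eqref{eq:scinit}, and with $\gamma_0=\mu\beta_0$. Let $q>1$ solve $L(q-1)^2=\mu q$. Then $q\ge1+\sqrt{\mu/L}$, and the following hold.
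\begin{enumerate}
\item[(i)] For every $k\ge0$,
\[
 \frac\mu2\norm{x_k-x^*}^2\le\Gap(x_k,y_k)\le2\Delta(2+k\log q)\,q^{-k}.
\]
\item[(ii)] For every $k\ge0$, the total number of Newton steps satisfies
\[
 N_k\le k+41\sqrt\nu\,(2+k\log q).
\]
\item[(iii)] For $0<\eps\le\Delta$, let $K=\lceil2\log(4\Delta/\eps)/\log q\rceil$. Then $\Gap(x_K,y_K)\le\eps$, and, with absolute constants,
\[
 K=\cO\left(\sqrt{\frac{L_F+L_Y\log(2m)}\mu}\,\log\frac{4\Delta}\eps\right),\qquad
 N_K\le K+\cO\left(\sqrt\nu\log\frac{4\Delta}\eps\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By induction, $\gamma_k=\mu\beta_k$ and $\beta_k=\beta_0q^k$. Thus $T_k=k\log q$. The equation for $q$ gives $q-1\ge\sqrt{\mu/L}$, and it gives $q<3$ because $\mu\le L$.

By \eqref{eq:scinit} and \eqref{eq:E0}, $\cE_0^{u,z}\le\nu+\beta_0\Delta=2\nu$ for all $u$ and $z$. Taking the supremum in \eqref{eq:master} yields
\[
 \beta_k\Gap(x_k,y_k)+\frac{\sqrt\nu}2S_k\le2\nu(2+T_k).
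\]
Together with \eqref{eq:gapdist}, this proves (i). Since the gap is nonnegative, it also gives $S_k\le4\sqrt\nu(2+T_k)$. Then \eqref{eq:count} and $\nu\ge1$ prove (ii).

For (iii), note that $2(2+T)e^{-T}\le4e^{-T/2}$ for $T\ge0$, and that
\[
 2\log\frac{4\Delta}\eps\le T_K\le2\log\frac{4\Delta}\eps+\log3.
\]
The bounds on the gap and on $N_K$ now follow from (i) and (ii). The bound on $K$ follows from $\log q\ge\frac12\sqrt{\mu/L}$ and $p=\cO(\log(2m))$.
\end{proof}

The same algorithm handles the convex case without regularization or restarts.

\begin{theorem}\label{thm:cvx}
Let Assumption~\ref{ass} hold with $\mu=0$. Let $R>0$, and suppose that $P$ has a minimizer $x^*$ with $\norm{x^*-x_0}\le R$. Let $\Delta>0$ satisfy $\Delta\ge\Delta_0+R\norm{g_0}$. Given $\eps>0$, put
\[
 L=L_F+40pL_Y+\frac\eps{R^2},\qquad K=\left\lceil\sqrt{\frac{8LR^2}\eps}\right\rceil,\qquad\Theta=2+2\log\left(1+6\sqrt{\frac\Delta\eps}\right).
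\]
Run Algorithm~\ref{alg:main} with $v_0=x_0$, $\beta_0=\nu\Theta/\Delta$ and $\gamma_0=2\nu\Theta/R^2$. Then the following hold.
\begin{enumerate}
\item[(i)] $\displaystyle P(x_K)-P(x^*)\le P(x_K)-\min_{\norm{u-x_0}\le R}\cL(u,y_K)\le\eps$.
\item[(ii)] $N_K\le K+73\sqrt\nu\,\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\gamma_k=\gamma_0$ and $a_k=\sqrt{\gamma_0\beta_{k+1}/L}$. Dividing $a_k$ by $\sqrt{\beta_{k+1}}+\sqrt{\beta_k}$ gives
\[
 \frac12\sqrt{\frac{\gamma_0}L}\le\sqrt{\beta_{k+1}}-\sqrt{\beta_k}\le\sqrt{\frac{\gamma_0}L}.
\]
Since $LR^2\ge\eps$, we have $K\le4\sqrt{LR^2/\eps}$. Therefore
\[
 \beta_K\ge\frac{\gamma_0K^2}{4L}\ge\frac{4\nu\Theta}\eps,\qquad
 \sqrt{\frac{\beta_K}{\beta_0}}\le1+K\sqrt{\frac{2\Delta}{LR^2}}\le1+6\sqrt{\frac\Delta\eps}.
\]
In particular, $T_K\le\Theta-2$. For $\norm{u-x_0}\le R$, inequality \eqref{eq:E0} gives $\cE_0^{u,z}\le\nu+2\nu\Theta$. Hence \eqref{eq:master} implies
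\[
 \beta_K\Big[P(x_K)-\min_{\norm{u-x_0}\le R}\cL(u,y_K)\Big]+\frac{\sqrt\nu}2S_K\le4\nu\Theta .
\]
The bracket is at least $P(x_K)-P(x^*)\ge0$, because $\cL(x^*,y_K)\le P(x^*)$. This proves (i) and gives $S_K\le8\sqrt\nu\,\Theta$. Then \eqref{eq:count} proves (ii).
\end{proof}

\begin{remark}
Problem \eqref{eq:main} contains unconstrained smooth minimization: take $Y$ to be a simplex and all $f_i$ equal. The Jacobian counts in both theorems therefore exceed the usual high-dimensional lower bounds \cite{NY,NesterovBook} by at most a factor of order $\sqrt{\log(2m)}$. The additional Newton steps match the classical path-following bound for a linear objective \cite{NN}. If $F$ and $f$ are affine, then $L_F$ and $L_Y$ can be taken arbitrarily small. Theorem~\ref{thm:cvx} then gives $K=3$ and recovers that bound.
\end{remark}

\begin{remark}
A closed convex dual potential $G$, as in \cite{ZXH}, can be included when it is bounded on a compact domain. One appends a coordinate $y_{m+1}\in[0,\,1+\sup_{\operatorname{dom}G}G-G(y)]$ and the component $f_{m+1}\equiv1$, and needs a barrier for the enlarged set. Multipliers of affine components may have either sign, since translating them only adds an affine function to $F$. In contrast to \cite{ZXH}, Theorem~\ref{thm:sc} bounds the full duality gap, but it requires a compact dual set and does not assert convergence of $y_k$ when the dual solution is nonunique.
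\end{remark}

\section{Applications}\label{sec:app}

We return to the original scaling, in which $\nabla f_i$ is $L_i$-Lipschitz. The functions $F$ and $f_i$ are as in Assumption~\ref{ass}. To state both cases at once, let $0<\eps\le\Delta$ and put
\[
 K_\eps=
 \begin{cases}
 \displaystyle\sqrt{\frac{L_F+L_Y\log(2m)}\mu}\,\log\frac{4\Delta}\eps,&\mu>0,\\[12pt]
 \displaystyle1+\sqrt{\frac{(L_F+L_Y\log(2m))R^2}\eps},&\mu=0.
 \end{cases}
\]
Here $\Delta$ is as in Theorem~\ref{thm:sc} or Theorem~\ref{thm:cvx}, respectively. In the second case, $R$ is a known bound on the distance from $x_0$ to a solution.

\subsection{Convex programs with smooth constraints}

\begin{corollary}\label{cor:nlp}
Suppose that \eqref{eq:nlp} has a solution $x^*$ with a Lagrange multiplier $y^*\ge0$, and that a positive number $L_Y\ge2\sum_iL_iy_i^*$ is known. With $\cO(K_\eps)$ evaluations of $\nabla F$, $f$ and $f'$, and with
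\[
 \cO\left(K_\eps+\sqrt m\log\frac{4\Delta}\eps\right)
\]
linear systems, Algorithm~\ref{alg:main} finds a point $x$ such that
\[
 |F(x)-F(x^*)|\le\eps,\qquad f_i(x)\le\frac{2L_i}{L_Y}\,\eps\quad\forall i.
\]
Suppose in addition that a point $x^\circ$ and a number $\varsigma>0$ are known with $f_i(x^\circ)\le-\varsigma L_i$ for all $i$ and $F(x^\circ)-F(x^*)\le\varsigma L_Y$. Then an explicit convex combination of $x$ and $x^\circ$ is feasible and $\eps$-optimal.
\end{corollary}

\begin{proof}
Take $Y=\{y\ge0:\sum_iL_iy_i\le L_Y\}$ with its logarithmic barrier. Then $\nu=m+1$, and the analytic center is given by $L_iy_{0,i}=L_Y/(m+1)$. The primal function is
\[
 P(x)=F(x)+L_YD(x),\qquad D(x)=\max\Big\{0,\max_i\frac{f_i(x)}{L_i}\Big\}.
\]
The multiplier property gives
\[
 F(x)\ge F(x^*)-\ip{y^*}{f(x)}\ge F(x^*)-\frac{L_Y}2D(x).
\]
Thus every solution of \eqref{eq:nlp} minimizes $P$. Theorem~\ref{thm:sc} or~\ref{thm:cvx} produces $x$ with $P(x)\le F(x^*)+\eps$ at the stated cost. The last two inequalities give $L_YD(x)\le2\eps$ and $|F(x)-F(x^*)|\le\eps$.

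For the final claim, let $\alpha=D(x)/(D(x)+\varsigma)$ and $x'=(1-\alpha)x+\alpha x^\circ$. By convexity,
\begin{align*}
 f_i(x')/L_i&\le(1-\alpha)D(x)-\alpha\varsigma=0,\\
 F(x')-F(x^*)&\le(1-\alpha)\big(\eps-L_YD(x)\big)+\alpha\varsigma L_Y=(1-\alpha)\eps.\qedhere
\end{align*}
\end{proof}

\subsection{Finite minimax problems}

\begin{corollary}\label{cor:minimax}
Let $m\ge2$ and $L_Y=\max_iL_i$, and suppose that \eqref{eq:minimax} has a solution. Then Algorithm~\ref{alg:main} finds an $\eps$-optimal point with $\cO(K_\eps)$ evaluations of $\nabla F$, $f$ and $f'$, and with $\cO(K_\eps+\sqrt m\log(4\Delta/\eps))$ linear systems.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sc} or~\ref{thm:cvx} to the unit simplex, with $\phi(y)=-\sum_i\log y_i$, $\nu=m$ and $y_0=\one/m$.
\end{proof}

In both corollaries, the Newton matrix is a diagonal matrix plus a matrix of rank at most $n+1$, with one equality constraint in the second case. Each Newton step thus costs $\cO(mn\min\{m,n\})$ operations. To see the size of the improvement, let $\mu>0$ and suppose that $(L_F+L_Y)/\mu$ is of order $m$. Up to logarithms, solving each accelerated subproblem by standard path following gives a bound of $m$ linear systems, whereas Algorithm~\ref{alg:main} uses $\sqrt m$.

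\section{Conclusion}\label{sec:concl}

For convex programs whose objective and constraints have Lipschitz gradients and whose multipliers have a known bound, the iteration counts of acceleration and of path following can be added, at the price of a factor $\sqrt{\log(2m)}$ in the former. The stored minorants make this possible: they accept the signed multipliers produced by a short interior-point trajectory and still accumulate to a valid lower model.

Three questions remain open. We do not know whether the factor $\sqrt{\log(2m)}$ can be removed. The model update is componentwise, so it does not cover maps that are convex only with respect to a nonpolyhedral cone, such as nonlinear matrix inequalities. Finally, the algorithm takes the problem constants as inputs and has not been tested numerically, and an adaptive version would be needed to assess its practical value.

\end{document}
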